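\documentclass[10pt]{article}
\usepackage[totalwidth=450pt,totalheight=640pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem*{main}{Classification Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\W}[1]{\textnormal{\textbf{W}[#1]}}
\newcommand{\FPT}{\textnormal{\textbf{FPT}}}
\newcommand{\collapse}{\mathrm{co}\mathbf{NP}\subseteq\mathbf{NP}/\mathrm{poly}}
\newcommand{\BP}{\textnormal{\textsc{Bounded Planning}}}
\newcommand{\SC}{\textnormal{\textsc{Set Cover}}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\wri}{\mathrm{wr}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\good}{\mathrm{good}}
\newcommand{\bad}{\mathrm{bad}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\act}[1]{\mathsf{#1}}

\title{A Short Proof of the Parameterized Classification of\\ Bounded Planning}
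\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\"ackstr\"om, Jonsson, Ordyniak and Szeider classified SAS$^+$ planning, parameterized by plan length, under the PUBS restrictions and under bounds on the numbers of preconditions and effects. Each case is fixed-parameter tractable, \W{1}-complete or \W{2}-complete. Apart from three cases solvable in polynomial time, the tractable ones have no polynomial bi-kernel unless $\collapse$. We give a short proof of their classification, including the kernel bounds. All upper bounds come from one elementary description of how an action sequence can fail. All lower bounds come from direct reductions from \textsc{Set Cover} and \textsc{Multicolored Clique}. The proof assumes no earlier result about planning.
\end{abstract}

\section{Introduction}

A planning instance describes a system by finitely many variables and by actions that test and overwrite them. The task is to find a sequence of actions that leads from a given state to a goal. This is \textbf{PSPACE}-complete, and two systems of restrictions have long been used to locate the difficulty. Bylander~\cite{Byl} bounds the number $p$ of preconditions and the number $e$ of effects of each action. B\"ackstr\"om and Nebel~\cite{BN} combine four conditions called P, U, B and S, which go back to~\cite{BK}.

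Downey, Fellows and Stege~\cite{DFS} proposed the length of the plan as a parameter. Following two preliminary papers~\cite{BCJOS,BJOS12}, B\"ackstr\"om, Jonsson, Ordyniak and Szeider~\cite{BJOS} settled both systems for this parameter. Related work treats further parameters~\cite{KPP} and action costs~\cite{AB}. We know of no simpler proof of the whole classification than that of~\cite{BJOS}. All our comparisons refer to the arXiv version of that paper.

\subsection*{Our results}

We reprove the following theorem. The terms are defined in Sections~\ref{sec:pc} and~\ref{sec:pf}.

\begin{main}[\cite{BJOS}]
Let the parameter be the plan length, and let $R\subseteq\{P,U,B,S\}$.
\begin{enumerate}
\item[(a)] $R$-\BP\ is in \FPT\ if $P\in R$. If $P\notin R$, it is \W{1}-complete when $U\in R$ and \W{2}-complete when $U\notin R$.
\item[(b)] $(p,e)$-\BP\ has the complexity shown in Table~\ref{tab}.
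\item[(c)] Unless $\collapse$, there is no polynomial bi-kernel for $(0,2)$-\BP, nor for $R$-\BP\ with $P\in R$ and $\{U,S\}\not\subseteq R$.
\end{enumerate}
The upper bounds allow any finite domain, and the lower bounds need only the domain $\{0,1\}$.
\end{main}

\begin{table}[ht]
\centering
\begin{tabular}{l|llll}
\toprule
 & $e=1$ & $e=2$ & fixed $e\ge3$ & unbounded $e$\\
\midrule
$p=0$ & in \textbf{P} & in \FPT & \W{1}-complete & \W{2}-complete\\
fixed $p\ge1$, or unbounded & \W{1}-complete & \W{1}-complete & \W{1}-complete & \W{2}-complete\\
\bottomrule
\end{tabular}
\caption{At most $p$ preconditions and $e$ effects per action.}\label{tab}
\end{table}

Alongside these results, \cite{BJOS} quotes classical ones from~\cite{BN,Byl}. In particular, the two cases with $\{P,U,S\}\subseteq R$, which (c) omits, are solvable in polynomial time~\cite{BN}. We neither use nor reprove those results.

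Four changes account for most of the simplification.
\begin{enumerate}
\item \emph{Hardness with one precondition and one effect.} One endpoint of an edge is needed to set a variable, and the other to reset it. This removes the per-color vertex variables of~\cite{BJOS} and the analysis of five tight inequalities.
\item \emph{Membership in \W{1}.} We keep the formula used for \W{2} and test its universal quantifier on only $ek+1$ values. In~\cite{BJOS} a second formula, of exponential length, handles $e=1$, and a further reduction is cited for larger $e$.
\item \emph{The case $(0,2)$.} Actions become nodes of the Steiner instance rather than arcs. This removes the preliminary reduction of~\cite{BJOS}, which replaces each action by a chain of $k+3$ actions.
\item \emph{Kernel bounds.} In~\cite{BJOS} planning instances are composed in two different ways. That requires a strengthened notion of composition, the chain reduction, the algorithm for restriction P, and cited \textbf{NP}-hardness results. We compose once, into \SC, and need none of these.
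\end{enumerate}
The use of model checking and of Steiner trees is taken from~\cite{BJOS}. So are the reductions in Theorems~\ref{t:w2h} and~\ref{t:03}, the search in Theorem~\ref{t:p}, and the mechanism of the gadget in Theorem~\ref{t:kp}. The lower bound for \SC\ is due to Dom, Lokshtanov and Saurabh~\cite{DLS}, and the Steiner recurrence to Dreyfus and Wagner~\cite{DW}. We prove both, so that the saving does not come from citing them.

\subsection*{Outline}

Sections~\ref{sec:pc} and~\ref{sec:pf} fix notation and give the criterion for plans. Section~\ref{sec:h} proves hardness and Section~\ref{sec:m} membership. Section~\ref{sec:f} contains the algorithms and Section~\ref{sec:k} the kernel bounds. Section~\ref{sec:s} assembles the theorem, and Section~\ref{sec:d} adds some remarks.

\section{Parameterized Complexity}\label{sec:pc}

See~\cite{DF,FG} for \FPT, \W{1}, \W{2} and fpt-reductions. We write $[n]=\{1,\dots,n\}$, and $O^*$ hides polynomial factors. A \emph{polynomial bi-kernel} for a parameterized problem is an algorithm that turns an instance $\langle x,k\rangle$, in time polynomial in $|x|+k$, into an equivalent instance $\langle x',k'\rangle$ of some parameterized problem, with $|x'|+k'$ polynomial in $k$. A polynomial kernel is the special case in which the two problems coincide.

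\begin{proposition}[Fortnow and Santhanam {\cite[Theorem 1.2]{FS}}]\label{p:fs}
Let $L$ be any language. Suppose a polynomial-time algorithm maps each list $\varphi_1,\dots,\varphi_t$ of CNF formulas to a string of length polynomial in $\max_i|\varphi_i|$ that lies in $L$ exactly when some $\varphi_i$ is satisfiable. Then $\collapse$.
\end{proposition}

Beyond this we use only the standard complete problems for \W{1} and \W{2} recalled in Sections~\ref{sec:h} and~\ref{sec:m}.

\section{Planning Framework}\label{sec:pf}

A \emph{SAS$^+$ instance} $\langle V,D,A,I,G\rangle$ has finite sets $V$ of variables, $D$ of values and $A$ of actions. The initial state $I$ is a map $V\to D$. The goal $G$ is a partial map from $V$ to $D$, and so are the precondition $\pre(a)$ and the effect $\eff(a)$ of each action $a$. An action can be applied in any state that agrees with its precondition, and it overwrites that state with its effect. A \emph{plan} is a sequence of actions that can be applied in turn from $I$ and ends in a state agreeing with $G$.

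\begin{quote}
\BP\\
\emph{Instance:} A SAS$^+$ instance and an integer $k\ge1$.\\
\emph{Parameter:} $k$.\\
\emph{Question:} Is there a plan with at most $k$ steps?
\end{quote}

The prefix $(p,e)$ means that each precondition is defined on at most $p$ variables and each effect on at most $e$. A prefix $R\subseteq\{P,U,B,S\}$ imposes the corresponding conditions below.
\begin{description}
\item[P (post-unique):] No two actions write the same value to the same variable.
\item[U (unary):] Every action writes exactly one variable.
\item[B (binary):] $|D|=2$.
\item[S (single-valued):] For each $v$, all actions that have a precondition but no effect on $v$ require the same value of $v$.
\end{description}

In our constructions $D=\{0,1\}$, and all variables start at $0$ unless stated otherwise. We write $v$ for $v=1$ and $\neg v$ for $v=0$, and display an action as \emph{preconditions} $\Rightarrow$ \emph{effects}. An instance without negative preconditions satisfies S.

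Let $\wri(a)$ be the set of variables that $a$ writes. Let $\cl(a,b)\subseteq\wri(a)$ be the set of variables on which $\eff(a)$ and $\pre(b)$ \emph{clash}, that is, are both defined and differ. Introduce two actions outside $A$: the action $a_I$ has effect $I$ and no precondition, and $a_G$ has precondition $G$ and no effect. For a sequence $\omega=\langle a_1,\dots,a_l\rangle$ put $a_0=a_I$ and $a_{l+1}=a_G$. A \emph{flaw} of $\omega$ is a triple $(i,j,v)$ with $0\le i<j\le l+1$ such that
\[
v\in\cl(a_i,a_j)\qquad\text{and}\qquad v\notin\wri(a_h)\ \text{ for all } i<h<j .
\]
The next lemma is the elementary, totally ordered case of the correctness criteria of partial-order planning~\cite{Cha,MR}.

\begin{lemma}\label{l:flaw}
A sequence of actions is a plan if and only if it has no flaw.
\end{lemma}
\begin{proof}
Apply the effects of $a_0,\dots,a_l$ in order, ignoring preconditions. The sequence is a plan exactly when $\pre(a_j)$ holds just before step $j$, for all $j\in[l+1]$. At that moment $v$ has the value written by the last $a_i$ with $i<j$ that writes $v$. There is such an $i$ because $\wri(a_0)=V$. This value violates $\pre(a_j)$ exactly when $(i,j,v)$ is a flaw, and no other $i$ can form a flaw with $j$ and $v$.
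\end{proof}

\section{Hardness Results}\label{sec:h}

The first source problem is \textsc{Hitting Set} with elements and sets interchanged, and is \W{2}-complete~\cite{DF}.

\begin{quote}
\SC\\
\emph{Instance:} A finite set $N$, a set $\FF$ of subsets of $N$, and an integer $k\ge1$.\\
\emph{Parameter:} $k$.\\
\emph{Question:} Is $N$ the union of at most $k$ members of $\FF$?
\end{quote}
When reducing from it we assume $\bigcup\FF=N$ and $k\le|N|$, since all other instances are decided by inspection.

\begin{theorem}\label{t:w2h}
$\{B,S\}$-\BP\ without preconditions is \W{2}-hard.
\end{theorem}
\begin{proof}
Take $N$ as the set of variables, with the goal that all are $1$. For each $F\in\FF$ take an action that sets the members of $F$ to $1$. A sequence of actions is a plan exactly when its sets cover $N$.
\end{proof}

The second source problem is \W{1}-complete~\cite{Pie}.

\begin{quote}
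\textsc{Multicolored Clique}\\
\emph{Instance:} A graph whose vertices are partitioned into classes $C_1,\dots,C_k$, where $k\ge2$.\\
\emph{Parameter:} $k$.\\
\emph{Question:} Is there a clique with one vertex in each class?
\end{quote}
Put $q=\binom k2$. For $i<j$ let $E_{ij}$ consist of the edges $uv$ with $u\in C_i$ and $v\in C_j$. The answer is yes exactly when \emph{one can choose an edge from each $E_{ij}$ so that the chosen edges have at most $k$ endpoints in all}. Indeed, these endpoints meet every class, and so they meet each class exactly once.

\begin{theorem}\label{t:11}
$\{U,B,S\}$-\BP\ with at most one precondition per action is \W{1}-hard.
\end{theorem}
\begin{proof}
Take a variable $v$ for each vertex, $g_{ij}$ for each pair $i<j$, and $x_{uv}$ for each $uv\in E_{ij}$. The goal consists of all $g_{ij}$ and all $\neg x_{uv}$. Each vertex $v$ has the action $\emptyset\Rightarrow v$, and each edge $uv\in E_{ij}$ has the three actions
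\[
u\Rightarrow x_{uv},\qquad x_{uv}\Rightarrow g_{ij},\qquad v\Rightarrow\neg x_{uv}.
\]
The instance satisfies U, B and S. Allow $k+3q$ steps.

Given a clique, apply the actions of its vertices, and then the three actions of each of its edges in the order shown.

Conversely, for each $i<j$ a plan uses $x_{uv}\Rightarrow g_{ij}$ for some $uv\in E_{ij}$. Choose such an edge. At that moment $x_{uv}$ is $1$, whereas it is $0$ at the start and at the end. So the plan uses the other two actions of $uv$, and hence the actions of both $u$ and $v$. The chosen edges take up $3q$ steps, so they have at most $k$ endpoints.
\end{proof}

\begin{theorem}\label{t:03}
$(0,3)$-\BP\ is \W{1}-hard on binary instances.
\end{theorem}
\begin{proof}
Take the variables $v$ and $g_{ij}$, with the goal consisting of all $g_{ij}$ and all $\neg v$. The actions are $\emptyset\Rightarrow g_{ij},u,v$ for $uv\in E_{ij}$, and $\emptyset\Rightarrow\neg v$ for each vertex $v$. Allow $q+k$ steps. The edges of a clique, followed by its vertices, give a plan. Conversely, a plan uses an edge from each $E_{ij}$, and has at most $k$ steps left to reset all their endpoints.
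\end{proof}

\section{Membership Results}\label{sec:m}

In \emph{model checking} we are given a finite relational structure and a first-order sentence, and ask whether the sentence holds in the structure. The vocabulary is part of the input, and the parameter is the length of the sentence.

\begin{proposition}[Flum and Grohe {\cite[Theorem 7.22]{FG}}]\label{p:fg}
Model checking is \W{1}-complete for sentences $\exists x_1\dots\exists x_t\,\psi$, and \W{2}-complete for sentences $\exists x_1\dots\exists x_t\forall y\,\psi$. Here $t$ is arbitrary and $\psi$ is quantifier-free.
\end{proposition}

\begin{theorem}\label{t:w2}
\BP\ belongs to \W{2}.
\end{theorem}
\begin{proof}
Add to $A$ an action without precondition or effect, so that we may ask for exactly $k$ steps. Form the structure with universe $V\cup A\cup\{a_I,a_G\}$, unary relations $\mathrm{START}=\{a_I\}$, $\mathrm{ACT}=A$ and $\mathrm{END}=\{a_G\}$, and relations
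\[
\mathrm{WR}=\{(a,v)\mid v\in\wri(a)\},\qquad \mathrm{CL}=\{(a,b,v)\mid v\in\cl(a,b)\}.
\]
For $0\le i<j\le k+1$ put
\begin{align*}
\theta&=\mathrm{START}(a_0)\wedge\mathrm{ACT}(a_1)\wedge\dots\wedge\mathrm{ACT}(a_k)\wedge\mathrm{END}(a_{k+1}),\\
\chi_{ij}(v)&=\mathrm{CL}(a_i,a_j,v)\rightarrow\bigvee_{i<h<j}\mathrm{WR}(a_h,v).
\end{align*}
Thus $\chi_{ij}(v)$ says that $(i,j,v)$ is not a flaw. By Lemma~\ref{l:flaw}, a plan with $k$ steps exists exactly when
\[
\exists a_0\dots\exists a_{k+1}\,\forall v\,\Bigl(\theta\wedge\bigwedge_{i<j}\chi_{ij}(v)\Bigr)
\]
holds. This sentence depends only on $k$, so Proposition~\ref{p:fg} applies.
\end{proof}

\begin{theorem}\label{t:w1}
For each fixed $e$, \BP\ with at most $e$ effects per action, and any number of preconditions, belongs to \W{1}.
\end{theorem}
\begin{proof}
Keep the structure above. For each pair $(a,b)$ of its actions, fix an ordering of $V$ that lists $\cl(a,b)$ first. Let $m=\min(ek+1,|V|)$.

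Suppose that $\theta$ holds and that $\chi_{ij}$ fails somewhere. Let $v$ be the first variable at which it fails, in the ordering for $(a_i,a_j)$. Then $v$ lies in $\cl(a_i,a_j)$, and hence so do its predecessors. They satisfy $\chi_{ij}$, so each is written by one of $a_{i+1},\dots,a_{j-1}$. These actions write at most $ek$ variables in all. Thus $v$ is among the first $m$ variables, and it suffices to test $\chi_{ij}$ on those.

For $r\in[m]$ add a relation $\mathrm{POS}_r(a,b,v)$ saying that $v$ is the $r$th variable in the ordering for $(a,b)$. A plan with $k$ steps now exists exactly when
\[
\exists a_0\dots\exists a_{k+1}\Bigl(\theta\wedge\bigwedge_{i<j}\ \bigwedge_{r\in[m]}\exists v\,\bigl(\mathrm{POS}_r(a_i,a_j,v)\wedge\chi_{ij}(v)\bigr)\Bigr)
\]
holds. Rename the inner quantified variables apart and move their quantifiers to the front. The result is an existential sentence with $O(ek^4)$ atoms, and Proposition~\ref{p:fg} applies.
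\end{proof}

\section{Fixed-Parameter Tractability}\label{sec:f}

\subsection{$\{P\}$-\BP}

\begin{theorem}\label{t:p}
$\{P\}$-\BP\ can be solved in time $O^*(k!)$.
\end{theorem}
\begin{proof}
Search recursively, starting from the empty sequence. At a sequence $\omega$ of length $l$, accept if $\omega$ has no flaw. Otherwise pick a flaw $(i,j,v)$, and let $b\in A$ be the unique action that writes to $v$ the value required by $a_j$. Abandon the branch if there is no such action or if $l=k$. Otherwise branch on the $l+1$ ways of inserting $b$ into $\omega$. There are at most $l!$ nodes at depth $l\le k$, and by Lemma~\ref{l:flaw} only plans are accepted.

Let $\omega^*$ be a plan with at most $k$ steps, and suppose that the current, flawed sequence $\omega$ is embedded in $\omega^*$ as a subsequence. During $\omega^*$, the variable $v$ lacks the required value just after $a_i$ and has it just before $a_j$. So $b$ exists and occurs between them. That occurrence is not part of $\omega$, because $\omega$ does not write $v$ between $a_i$ and $a_j$. Hence $l<k$, and some child of $\omega$ is again a subsequence of $\omega^*$. Following such children from the root, the search must accept.
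\end{proof}

\subsection{$(0,2)$-\BP}

Suppose that no action in $A$ has a precondition, so that every flaw has $j=l+1$. Put
\[
\bad(a)=\cl(a,a_G),\qquad \good(a)=\wri(a)\setminus\bad(a),\qquad T=\bad(a_I).
\]
By Lemma~\ref{l:flaw}, $\langle a_1,\dots,a_l\rangle$ is a plan exactly when every variable is good for the last of $a_0,\dots,a_l$ that writes it. Equivalently,
\begin{equation}\label{e:repair}
\text{for $0\le i\le l$, every $v\in\bad(a_i)$ lies in $\good(a_h)$ for some $h$ with $i<h\le l$.}
\end{equation}

\begin{theorem}\label{t:02}
$(0,1)$-\BP\ can be solved in polynomial time, and $(0,2)$-\BP\ in time $O^*(9^k)$.
\end{theorem}
\begin{proof}
With one effect, a plan needs an action with $\good(a)=\{v\}$ for each $v\in T$, and one such action for each $v$ is enough. This gives the first statement.

Now allow two effects. We accept if $T=\emptyset$ and reject if $|T|>2k$. Build a digraph whose nodes are a root $r$, the variables, and the actions $a\in A$ with $\good(a)\ne\emptyset$. Such an action has at most one bad variable. Give it one incoming arc, of weight $1$, from its bad variable if there is one and from $r$ otherwise. Give it an outgoing arc of weight $0$ to each of its good variables.

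\begin{claim}
A plan with at most $k$ steps exists if and only if $r$ reaches all of $T$ in some subgraph of weight at most $k$.
\end{claim}

Given such a plan, keep the arcs incident with its actions. Their weight is at most $k$. We show by downward induction on $i$ that $r$ reaches every $v\in\bad(a_i)$. By~\eqref{e:repair} there is an arc to $v$ from some $a_h$ with $h>i$. The arc into $a_h$ starts at $r$ or in $\bad(a_h)$, which is reached by induction. For $i=0$ this shows that $r$ reaches $T$.

Conversely, such a subgraph contains an out-tree rooted at $r$ that includes $T$. List its at most $k$ actions by nonincreasing depth. Every variable of the tree is good for its parent, which gives~\eqref{e:repair} for $i=0$. A bad variable of a listed action $a$ is the parent of $a$. It is therefore good for the grandparent of $a$, which is listed later. So~\eqref{e:repair} holds, and the claim is proved.

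It remains to run the recurrence of~\cite{DW}. Let $d$ denote weighted distance. For $\emptyset\ne X\subseteq T$, let $f(x,X)$ be the least weight of a subgraph in which $x$ reaches all of $X$, or $\infty$ if there is none. Then $f(x,\{v\})=d(x,v)$, and for $|X|\ge2$,
\[
f(x,X)=\min_{y,\ \emptyset\ne Y\subsetneq X}\bigl(d(x,y)+f(y,Y)+f(y,X\setminus Y)\bigr).
\]
Taking unions of subgraphs gives ``$\le$''. For ``$\ge$'', take an optimal out-tree and its deepest node $y$ whose subtree contains $X$. Let $Y=\{y\}$ if $y\in X$. Otherwise $X$ meets the subtrees of at least two children of $y$, and we let $Y$ be its part in one of them. The path from $x$ to $y$, the paths from $y$ to $Y$, and the paths from $y$ to $X\setminus Y$ form three arc-disjoint subgraphs, as required. There are at most $3^{|T|}\le9^k$ pairs $(X,Y)$, so $f(r,T)$ is found in the stated time.
\end{proof}

\section{Kernel Lower Bounds}\label{sec:k}

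Both bounds in this section rest on the next lemma. It is due to Dom, Lokshtanov and Saurabh~\cite{DLS}, and the proof is a version of their method of colors and identifiers.

\begin{lemma}\label{l:sc}
Suppose that \SC\ reduces in polynomial time to a parameterized problem $Q$, with the new parameter bounded by a polynomial in $|N|$. Then $Q$ has no polynomial bi-kernel unless $\collapse$.
\end{lemma}
\begin{proof}
Let $\varphi_1,\dots,\varphi_t$ be CNF formulas with duplicates removed, and let $n\ge2$ be one more than their largest bit length. Then $t\le2^n$, so we can give them distinct identifiers $X_1,\dots,X_t\subseteq[n]$. After renaming variables and adding tautological clauses, each formula has exactly $n$ clauses over $z_1,\dots,z_n$.

Let $N=\{\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n\}\cup([n]\times[n])$ and $k=n$. For $i\in[t]$, $c\in[n]$ and $b\in\{0,1\}$, put into $\FF$ the set
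\begin{align*}
F(i,c,b)={}&\{\alpha_c\}\cup\{\beta_j\mid z_c=b\text{ satisfies clause $j$ of }\varphi_i\}\\
&\cup\bigl(\{c\}\times X_i\bigr)\cup\bigl(\{c+1\}\times([n]\setminus X_i)\bigr),
\end{align*}
where $n+1$ is read as $1$. If $(b_1,\dots,b_n)$ satisfies $\varphi_i$, then the $n$ sets $F(i,c,b_c)$ cover $N$.

Conversely, a cover by at most $n$ sets consists of one set $F(i_c,c,b_c)$ for each $c$, because of the elements $\alpha_c$. Only the sets for $c$ and $c+1$ can meet $\{c+1\}\times[n]$, so $X_{i_c}\subseteq X_{i_{c+1}}$. These inclusions form a cycle, so all $i_c$ equal one index $i$. Since every $\beta_j$ is covered, $(b_1,\dots,b_n)$ satisfies $\varphi_i$.

We have $|N|=n^2+2n$. This construction, followed by the reduction to $Q$ and a polynomial bi-kernel for $Q$, would therefore be an algorithm as in Proposition~\ref{p:fs}.
\end{proof}

\subsection{Kernel Lower Bounds for PUBS Restrictions}

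Under restriction P a plan cannot choose between two actions with the same effect. It can still choose the order of two actions, and the order can determine which variable must be reset. This idea comes from~\cite[Theorem 4.15]{BN}, and trees of such choices are used in~\cite{BJOS}. Here each tree chooses a set to cover one element.

\begin{theorem}\label{t:kp}
Let $R\subseteq\{P,U,B,S\}$ with $P\in R$ and $\{U,S\}\not\subseteq R$. Then $R$-\BP\ has no polynomial bi-kernel, even on binary instances, unless $\collapse$.
\end{theorem}
\begin{proof}
The set $R$ is contained in $\{P,U,B\}$ or in $\{P,B,S\}$. So it suffices to give reductions as in Lemma~\ref{l:sc} for these two cases.

\emph{The case $\{P,U,B\}$.} Let $h=\max(1,\lceil\log_2|\FF|\rceil)\le|N|$. For each $u\in N$ take a separate complete binary tree with $2^h$ leaves. Label its leaves by members of $\FF$ that contain $u$, using each such member at least once. Take a variable $F$ for each $F\in\FF$, and variables $x_w,y_w$ for each non-root node $w$. Writing $w'$ for the sibling of $w$, the actions are
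\[
\begin{array}{lrcll}
\act{buy}(F): & \emptyset&\Rightarrow&F,\\
\act{set}(w): & \emptyset&\Rightarrow&x_w,\\
\act{mark}(w): & x_w,\neg x_{w'}&\Rightarrow&y_w,\\
\act{reset}(w): & y_z,y_{z'}&\Rightarrow&\neg x_w&\text{if $w$ has children $z,z'$},\\
\act{reset}(w): & F&\Rightarrow&\neg x_w&\text{if $w$ is a leaf labeled $F$}.
\end{array}
\]
The goal consists of $y_w$ for every child $w$ of a root. Each action has one effect and no two have the same one, so P, U and B hold. The construction takes polynomial time because $2^h\le2|\FF|$. Allow $k+5h|N|\le6|N|^2$ steps.

Given a cover by at most $k$ sets, buy them. In each tree choose a leaf whose label was bought, and walk from it to the root. At each non-root node $w$ on the way, apply
\begin{equation}\label{e:five}
\act{set}(w),\ \act{mark}(w),\ \act{reset}(w),\ \act{set}(w'),\ \act{mark}(w').
\end{equation}
The reset is enabled by the bought label or by the previous round. This is a plan within the bound.

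Conversely, suppose that a plan marks two siblings, say $w$ before $w'$. Then $x_w$ is $1$ at the first mark and $0$ at the second, so the plan contains all five actions in~\eqref{e:five}. The precondition of $\act{reset}(w)$ shows that the plan also marks both children of $w$ or, if $w$ is a leaf, buys its label. The goal forces both children of each root to be marked. Descending the tree of $u$, we therefore find $5h$ distinct actions of that tree and a bought set containing $u$. So the bought sets cover $N$, and a plan within the bound buys at most $k$ of them.

\emph{The case $\{P,B,S\}$.} We remove the negative preconditions from the instance above in the usual way (see~\cite{GK}, and compare~\cite[Theorem 4.16]{BN}). Replace each variable $v$ by two variables $v^0$ and $v^1$, initially $1$ and $0$ respectively. A precondition or goal $v=b$ becomes $v^b$, and an effect $v=b$ becomes $v^b,\neg v^{1-b}$. Then $v^b$ always records whether $v=b$, so the plans are unchanged. Each new effect arises from just one old effect, so P still holds. No precondition is negative, so S holds.
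\end{proof}

\subsection{Kernel Lower Bounds for $(0,2)$-\BP}

The last construction is the familiar reduction from \SC\ to \textsc{Steiner Tree} (see~\cite{DLS}), written with actions.

\begin{theorem}\label{t:k02}
Unless $\collapse$, there is no polynomial bi-kernel for $(0,2)$-\BP, even on binary instances.
\end{theorem}
\begin{proof}
Take a variable for each $u\in N$ and each $F\in\FF$, with the goal consisting of all $u$ and all $\neg F$. The actions are $\emptyset\Rightarrow u,F$ for $u\in F\in\FF$, and $\emptyset\Rightarrow\neg F$ for $F\in\FF$. Allow $|N|+k\le2|N|$ steps.

Given a cover by at most $k$ sets, set each $u$ using a member of the cover, and then reset these members. Conversely, a plan uses an action $\emptyset\Rightarrow u,F_u$ for each $u$, and has at most $k$ steps left to reset all the $F_u$. So the $F_u$ form a cover by at most $k$ sets. Now apply Lemma~\ref{l:sc}.
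\end{proof}

\section{Summary of Results}\label{sec:s}

\begin{proof}[Proof of the Classification Theorem]
Upper bounds survive the addition of restrictions, and lower bounds survive their removal.

(a) If $P\in R$, use Theorem~\ref{t:p}. If $P\notin R$ and $U\in R$, then $R\subseteq\{U,B,S\}$, and we use Theorem~\ref{t:11} and Theorem~\ref{t:w1} with $e=1$. Otherwise $R\subseteq\{B,S\}$, and we use Theorems~\ref{t:w2h} and~\ref{t:w2}.

(b) Theorems~\ref{t:w2h} and~\ref{t:w2} give the last column of Table~\ref{tab}. All other entries lie in \W{1} by Theorem~\ref{t:w1}. They are \W{1}-hard for $p\ge1$ by Theorem~\ref{t:11}, and for $e\ge3$ by Theorem~\ref{t:03}. Theorem~\ref{t:02} gives the two remaining entries.

(c) This is Theorems~\ref{t:kp} and~\ref{t:k02}.
\end{proof}

\section{Discussion}\label{sec:d}

Lemma~\ref{l:flaw} shows what each restriction contributes. In general a flaw may occur at any variable, which costs one universal quantifier and gives \W{2}. With few effects, a flaw between two given actions can be found on a short list of variables, which gives \W{1}. Under post-uniqueness a flaw determines the action that repairs it. With no preconditions and two effects, each repair calls for at most one further repair, so the repairs form a tree.

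The assumption in part (c) enters only through Proposition~\ref{p:fs}. Any strengthening of the conclusion of that proposition therefore passes directly to Theorems~\ref{t:kp} and~\ref{t:k02}. A recent preprint~\cite{New} treats kernel lower bounds under the weaker assumption $\mathbf{NP}\ne\mathrm{co}\mathbf{NP}$. Nothing above depends on it.

\end{document}
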